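# Groupwise Predictor Envelopes after Within-Group Standardization: Unbounded Loss from Pooling and an Efficient Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictor envelopes depend on the units of measurement, so in multi-group data each group may be standardized by its own standard deviations before fitting. We ask whether pooling the groups still improves on separate fits after this step. For one group, the asymptotic cost of standardization is bounded independently of the number of predictors and of their correlations, and we give a sharp eigenvalue condition under which the estimator still beats least squares. For several groups, pooling can be worse than both separate fitting and least squares by an arbitrarily large factor. This occurs at every signal strength, even when the envelope is known. We propose a closed-form correction that is asymptotically at least as accurate as all three estimators. Under a nondegeneracy condition it is efficient, and with $L$ groups, $p$ predictors and largest canonical correlation $\rho$, the unknown units cost it at most $(L-1)(p-1)\rho^2$ effective parameters, plus a term free of $L$ and $p$. No regular estimator can reduce the first term in the worst case.

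## 1 Introduction

An envelope separates the variation that matters for a regression from the variation that does not (Cook, Li and Chiaromonte, 2010). For random predictors, the resulting estimator is asymptotically no less accurate than ordinary least squares (OLS) (Cook, Helland and Su, 2013). Park, Su and Zhu (2017) let several groups share a response envelope. Osumi, Okazaki and Kawano (2026) did the same for predictor envelopes, and proved that the pooled fit has no larger asymptotic variance than a separate fit in each group.

In their analysis of the Wine data, Osumi et al. first standardize every group separately. This is sensible when units differ among predictors or among groups, but their theorems do not cover it. The subspace is now shared in coordinates that each group has estimated for itself, and pooling does not average out the errors in those coordinates. Does the efficiency ordering survive? If not, how much can groups borrow from each other when each has its own unknown units?

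The closest work on envelopes is that of Cook and Su (2013, 2016). They treat one population and estimate free scale parameters by likelihood, in place of dividing by standard deviations. It is well known that covariance theory need not apply to correlation matrices (Cudeck, 1989), and principal component inference has been adapted to them (Schott, 1991; Boik, 2003). For structured Gaussian copulas, Segers, van den Akker and Werker (2014) show that plugging in estimated margins can be inefficient, and they correct this in one step. These papers on correlation matrices target scale-free parameters. Prediction also requires the scales, and this is the source of the loss found here.

We make three contributions. First, we show that for one group standardization has a bounded cost, and we identify exactly where in the spectrum it can lose to OLS. Second, we show that for several groups the cost is unbounded, for every method that confines the standardized coefficients to a common root-$n$ consistent subspace. Third, we construct an estimator that restores the efficiency ordering, and we determine the worst-case cost of unknown units up to a term free of $L$ and $p$.

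Section 2 recalls the groupwise model. Section 3 gives the standardized model, the estimators and the results. Section 4 evaluates the formulas in an example, and Section 5 concludes. Proofs are in the Appendix.

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\dagger$ for the Moore–Penrose inverse and $\mathbf 1$ for a vector of ones. The vector of diagonal entries of $A$ is $\operatorname{dg}A$, and $\operatorname{diag}(t)$ is the diagonal matrix built from a vector $t$.

## 2 Preliminaries

### 2.1 Groupwise predictor envelope model

Group $\ell=1,\dots,L$ supplies $n_\ell=f_\ell n$ observations from
$$Y=\mu_\ell+\beta_\ell(X-\mu_{X_\ell})+\varepsilon,\qquad X\sim N_p(\mu_{X_\ell},\Sigma_{X_\ell}),\quad \varepsilon\sim N_r(0,\Sigma_\ell).$$
All predictor and error vectors are independent, and all covariance matrices are positive definite. The dimensions, $L$ and the fractions $f_\ell>0$ stay fixed as $n=\sum_\ell n_\ell\to\infty$. The model of Osumi et al. is
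$$\beta_\ell^\top=\Phi\eta_\ell,\qquad \Sigma_{X_\ell}=\Phi\Delta_\ell\Phi^\top+\Phi_0\Delta_0\Phi_0^\top,\tag{2.1}$$
where $(\Phi,\Phi_0)$ is orthogonal and $\mathcal E=\operatorname{span}(\Phi)$ has known dimension $q$, with $1\le q<p$. With $S$ denoting sample covariances, the maximum likelihood estimator $\hat\Phi$ minimizes
$$\sum_\ell f_\ell\log|\Phi^\top S_{X_\ell\mid Y_\ell}\Phi|+\log\Big|\Phi^\top\Big(\sum_\ell f_\ell S_{X_\ell}\Big)^{-1}\Phi\Big|.\tag{2.2}$$
Then $\hat\eta_\ell$ comes from regressing $Y$ on $\hat\Phi^\top X$ in group $\ell$.

Put $H_\ell=\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top$ and $\bar H=\sum_\ell f_\ell H_\ell$. Their information matrix for the subspace, written as an operator on $(p-q)\times q$ matrices, is $\mathcal M=\sum_\ell f_\ell\mathcal M_\ell$, where
$$\mathcal M_\ell(G)=\Delta_0GH_\ell+\Delta_0^{-1}G\Delta_\ell+\Delta_0G\Delta_\ell^{-1}-2G.$$

### 2.2 Prediction cost

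If $\sqrt n(\hat\beta_\ell-\beta_\ell)^\top$ converges in distribution to $Z_\ell$, define
$$V_\ell=\operatorname{var}(\operatorname{vec}Z_\ell),\qquad \mathcal P_\ell=f_\ell\,\mathrm E\|\Sigma_{X_\ell}^{1/2}Z_\ell\Sigma_\ell^{-1/2}\|^2 .$$
Thus $\mathcal P_\ell/n_\ell$ is the first-order prediction error due to estimating the slopes, in units of the error covariance. We call $\mathcal P_\ell$ the *cost*. It counts effective parameters: OLS has cost $pr$, and regression on a known envelope in (2.1) has cost $qr$.

## 3 Proposed Method

### 3.1 Model formulation

Write $\Sigma_{X_\ell}=D_\ell R_\ell D_\ell$, where $R_\ell$ is a correlation matrix and $D_\ell$ is the unknown diagonal matrix of standard deviations. Fitting (2.1) after within-group standardization amounts to the model
$$D_\ell\beta_\ell^\top=\Phi\eta_\ell,\qquad R_\ell=\Phi\Delta_\ell\Phi^\top+R_0,\qquad R_0=\Phi_0\Delta_0\Phi_0^\top.\tag{3.1}$$
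We assume (3.1) throughout, so none of the losses below comes from misspecification.

A subspace supports (3.1) exactly when it is invariant under every $R_\ell$ and contains the columns of every $D_\ell\beta_\ell^\top$ and $R_\ell-R_k$. These properties pass to intersections. We assume:

**(A)** $\mathcal E$ is the smallest such subspace.

Whenever a fit to one group or to a subset of groups is mentioned, (A) is also assumed for those groups.

**Definition 1.** The envelope is *rigid* if $A=0$ is the only symmetric matrix with $\operatorname{dg}(\Phi A\Phi^\top)=0$. The groups are *balanced* if $R_\ell$ and $H_\ell$ do not depend on $\ell$.

Balanced groups may still differ in size, units, coefficients and error covariance.

**Proposition 1.** *If $\mathcal E$ is rigid, then $R_1=\dots=R_L$. Every one-dimensional subspace is rigid. If $p\ge q(q+1)/2$, almost every $q$-dimensional subspace is rigid.*

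The Wine analysis has $p=10$ and $q=3$. For almost every envelope of that size, the unit diagonals therefore force the nominally group-specific $\Delta_\ell$ to coincide.

Let $s_\ell$ be the largest eigenvalue of $\Delta_\ell H_\ell$. Then $\rho_\ell^2=s_\ell/(1+s_\ell)$ is the largest squared canonical correlation of $X$ and $Y$ in group $\ell$. Put $s=\max_\ell s_\ell$ and $\rho=\max_\ell\rho_\ell$.

### 3.2 Estimation

The estimator "genv" divides the predictors by their within-group sample standard deviations $\hat D_\ell$, minimizes (2.2), and returns $\hat\beta_\ell^\top=\hat D_\ell^{-1}\hat\Phi\hat\eta_\ell$. The estimator "sep" does this for group $\ell$ alone. Standardizing the responses and transforming back changes neither. The label "nom" refers to genv computed with the true $D_\ell$. Its variance is the nominal one given by Osumi et al.

We now define a correction. Let $\theta=(\beta_\ell^\top,\Sigma_{X_\ell})_\ell$, let $\hat\theta$ consist of the OLS coefficients and the $S_{X_\ell}$, and let $g(\theta)=(D_\ell\beta_\ell^\top,R_\ell)_\ell$, with derivative $\dot g$. For a direction $u=(B_\ell,\Xi_\ell)_\ell$, the unrestricted Fisher information $J$ is the quadratic form
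$$\|u\|_J^2=\sum_\ell f_\ell\Big\{\|\Sigma_{X_\ell}^{1/2}B_\ell\Sigma_\ell^{-1/2}\|^2+\tfrac12\|\Sigma_{X_\ell}^{-1/2}\Xi_\ell\Sigma_{X_\ell}^{-1/2}\|^2\Big\}.\tag{3.2}$$
The tangent space $\mathcal H$ of model (2.1) at $g(\theta)$ consists of all
$$\big(\Phi b_\ell+\Phi_0G\eta_\ell,\ \ \Phi A_\ell\Phi^\top+\Phi_0A_0\Phi_0^\top+O_\ell+O_\ell^\top\big)_\ell,\qquad O_\ell=\Phi_0(G\Delta_\ell-\Delta_0G)\Phi^\top,\tag{3.3}$$
with $b_\ell,G$ arbitrary and $A_\ell,A_0$ symmetric.

Let $\hat h$ be the value of $g(\theta)$ fitted by genv. Let $\hat Q$ be the Euclidean projection onto $\mathcal H^\perp$, evaluated at that fit. Put $\hat\Gamma=\hat Q\dot g(\hat\theta)$, and evaluate $\hat J$ at the unrestricted estimates. The *calibrated estimator* "cal" is the coefficient part of
$$\tilde\theta=\hat\theta-\hat J^{-1}\hat\Gamma^\top\big(\hat\Gamma\hat J^{-1}\hat\Gamma^\top+n^{-1/2}I\big)^{-1}\hat Q\{g(\hat\theta)-\hat h\}.\tag{3.4}$$
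This is a one-step estimator in the tradition of Le Cam. It lets the shared structure revise the scales as well as the coefficients. The ridge term is included because the unit diagonals make some constraints redundant, so the rank of $\hat\Gamma$ can be unstable.

### 3.3 Theoretical properties

All these estimators are equivariant under changes of predictor units, so we take the true $D_\ell$ to be $I_p$. Let $u=(B_\ell,\Xi_\ell)_\ell$ now denote the limit of $\sqrt n(\hat\theta-\theta)$, which is standard normal for the norm (3.2). Define
$$T_\ell=\tfrac12\operatorname{diag}(\operatorname{dg}\Xi_\ell),\qquad \tau_\ell=\Phi_0^\top T_\ell\Phi,\qquad W_\ell=\Phi_0^\top\Xi_\ell\Phi-2\tau_\ell\Delta_\ell,$$
$$\psi_\ell=\Delta_0\Phi_0^\top B_\ell\Sigma_\ell^{-1}\eta_\ell^\top+\Delta_0^{-1}W_\ell-W_\ell\Delta_\ell^{-1}.$$
Here $T_\ell$ is the limit of $\sqrt n(\hat D_\ell-I)$.

**Theorem 1 (Asymptotic distributions).** *The limits of the pooled and separate estimators are*
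$$Z_{\ell,\rm genv}=\Phi\Phi^\top B_\ell+\Phi_0(G-\tau_\ell)\eta_\ell,\qquad G=\mathcal M^{-1}\Big(\sum_kf_k\{\psi_k+\mathcal M_k(\tau_k)\}\Big),$$
$$Z_{\ell,\rm sep}=\Phi\Phi^\top B_\ell+\Phi_0\mathcal M_\ell^{-1}(\psi_\ell)\eta_\ell.$$
*Setting every $T_k=0$ in the first formula gives $Z_{\ell,\rm nom}$, and $G$ then has covariance $\mathcal M^{-1}$.*

The scale error tilts the envelope of group $\ell$ by $\tau_\ell$. A separate fit follows this tilt, and transforming back undoes it. A common subspace cannot follow $L$ different tilts.

We first take one group and drop its index. Let $v\in\mathcal E^\perp$ be a unit eigenvector of $R$ with eigenvalue $\lambda$, and let $y\in\mathbb R^r$ be a unit vector. Put
$$\omega(v,y)=\lambda\operatorname{var}(v^\top Z_{\rm sep}\Sigma^{-1/2}y).$$
The corresponding value for OLS is $1$, and $\mathcal P_{\rm sep}=qr+\sum_{v,y}\omega(v,y)$, summed over orthonormal bases. Let $\delta_j$ and $\gamma_j$ be the decreasingly ordered eigenvalues of $\operatorname{var}(\Phi^\top X)=\Delta$ and of $\operatorname{var}(\Phi^\top X\mid Y)=(\Delta^{-1}+H)^{-1}$. Then $\gamma_j\le\delta_j$.

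**Theorem 2 (Standardizing one group).** *Let $L=1$.*

*(a) For every $p$, $r$ and $R$, $\ \mathcal P_{\rm sep}\le\mathcal P_{\rm nom}+q\big(\tfrac12+\tfrac23\sqrt s\big)$.*

*(b) If $\lambda\notin\bigcup_j[\gamma_j,\delta_j]$, then $\omega(v,y)<1$. If this holds for all eigenvalues of $\Delta_0$, then $\mathcal P_{\rm sep}<pr$.*

*(c) Conversely, take any $(\Delta,\eta,\Sigma)$ such that no proper invariant subspace of $\Delta$ contains $\operatorname{span}(\eta)$. Take any $\lambda\in\bigcup_j(\gamma_j,\delta_j)$ that is not an eigenvalue of $\Delta$. For some $p$ and $\epsilon>0$, there is a model (3.1) with parameters $(\epsilon\Delta,\epsilon^{-1/2}\eta,\Sigma)$ in which $\omega(v,y)>1$ for some $y$ and some immaterial eigenvector $v$ with eigenvalue $\epsilon\lambda$.*

So a separate fit can lose to OLS only if conditioning on $Y$ moves a material eigenvalue onto or across an immaterial one. The rescaling in (c) preserves the relative positions of all these eigenvalues.

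For several groups, define
$$\Omega_\ell=\tfrac12\Phi^\top(R_0\circ R_\ell\circ R_\ell)\Phi,\qquad \kappa_\ell=\operatorname{tr}(\Omega_\ell H_\ell).$$
We drop the index from quantities that are common to all groups.

**Theorem 3 (Standardizing and then pooling).**

*(a) Consider any estimators with root-$n$ limit distributions such that the columns of all $\hat D_\ell\hat\beta_\ell^\top$ lie in one subspace $\hat{\mathcal E}$. Suppose the projections onto $\hat{\mathcal E}$ and $\mathcal E$ differ by $O_p(n^{-1/2})$. Then*
$$\sum_\ell\mathcal P_\ell\ \ge\ \sum_\ell\operatorname{tr}\{\Omega_\ell(H_\ell-f_\ell H_\ell\bar H^\dagger H_\ell)\}.$$
*For balanced groups the right side equals $(L-1)\kappa$.*

*(b) For balanced groups,*
$$\mathcal P_{\ell,\rm genv}=f_\ell\,\mathcal P_{\ell,\rm sep}+(1-f_\ell)(qr+\kappa).$$

Part (a) includes the choice $\hat{\mathcal E}=\mathcal E$, so better estimation of the subspace cannot remove the loss. By (b), pooling balanced groups helps exactly when $qr+\kappa<\mathcal P_{\ell,\rm sep}$. Corollary 1 below shows that $\kappa$ is unbounded at fixed $p$ and $\rho$.

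Let $\mathcal T=\{u:\dot g(\theta)u\in\mathcal H\}$, and let $\Pi$ be the $J$-orthogonal projection onto $\mathcal T$. Call $R$ *connected* if the graph of its nonzero entries is connected.

**Theorem 4 (Efficiency of the calibrated estimator).** *The sequence $\sqrt n(\tilde\theta-\theta)$ converges in distribution to $\Pi u$. For every $\ell$,*
$$V_{\ell,\rm cal}\preceq V_{\ell,\rm OLS},\qquad V_{\ell,\rm cal}\preceq V_{\ell,\rm sep},\qquad V_{\ell,\rm cal}\preceq V_{\ell,\rm genv}.$$
*The same inequality holds against the calibrated estimator computed from any subset of the groups containing $\ell$. If $\mathcal E$ is rigid and $R$ is connected, $\tilde\theta$ is a best regular estimator in model (3.1).*

To measure the loss that remains, put
$$C_\ell=R_0\circ(\Phi H_\ell\Phi^\top),\qquad F_\ell=I_p+R_\ell\circ R_\ell^{-1},\qquad \kappa_\ell^*=\operatorname{tr}\{C_\ell(C_\ell+F_\ell)^{-1}\}.$$
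The matrix $F_\ell$ is the classical information for log scales when correlations are known; see Jennrich (1970) and Styan (1973).

**Theorem 5 (The cost of unknown units).**

*(a) The calibrated estimator and every regular estimator have $\mathcal P_\ell\ge qr+\kappa_\ell^*$. This holds even if $\Phi$ and $R_\ell$ are known. Moreover,*
$$\kappa_\ell^*\le\min\big\{(p-1)\rho_\ell^2,\ \ (p-q)r\rho_\ell^2,\ \ \tfrac12\operatorname{tr}H_\ell\big\}.$$

*(b) If $\mathcal E$ is rigid, then*
$$\sum_\ell\mathcal P_{\ell,\rm cal}\le\sum_\ell\mathcal P_{\ell,\rm nom}+\min\Big\{(L-1)(p-1)\rho^2,\ \sum_\ell\kappa_\ell^*\Big\}+q\big(\tfrac12+\tfrac23\sqrt s\big).$$

*(c) If $\mathcal E$ is rigid and the groups are balanced, then*
$$\mathcal P_{\ell,\rm cal}=f_\ell\,\mathcal P^{(1)}_{\rm cal}+(1-f_\ell)(qr+\kappa^*),$$
*where $\mathcal P^{(1)}_{\rm cal}\le\mathcal P_{\ell,\rm sep}$ is the cost of the calibrated estimator in one group.*

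In the setting of (c), the cost of a small group tends to $qr+\kappa^*$ as $f_\ell\to0$. It therefore keeps at least the fraction $1-\rho^2$ of the largest nominal gain $(p-q)r$, whatever the correlations. The bound $\frac12\operatorname{tr}H_\ell$ depends only on the standardized coefficients and $\Sigma_\ell$, and does not involve $p$.

**Corollary 1 (Unbounded loss and sharpness).** *Fix $p\ge3$, $r\ge1$, $L\ge2$, the $f_\ell$ and $\rho\in(0,1)$. Take balanced groups with canonical correlation $\rho$, with $\Phi=\mathbf 1/\sqrt p$ and $R=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$. As $\alpha\downarrow-1/(p-1)$, we have $\kappa\to\infty$, $\kappa^*\to(p-1)\rho^2$ and, for every $\ell$,*
$$\mathcal P_{\ell,\rm genv}\to\infty,\qquad \mathcal P_{\ell,\rm sep},\ \mathcal P_{\ell,\rm cal}\to r+(p-1)\rho^2,\qquad \mathcal P_{\ell,\rm nom}\to r+f_\ell(p-1)\rho^2 .$$

Here the total excess of the efficient estimator over the nominal cost tends to $(L-1)(p-1)\rho^2$. That term in Theorem 5(b) is therefore sharp. In this limit no regular estimator gains anything from pooling.

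## 4 Numerical Illustration

Table 1 evaluates the exact formulas of Appendix F for the family in Corollary 1, with $p=3$, $r=1$ and three groups of equal size. The entries are asymptotic values and involve no simulation.

**Table 1.** Cost $\mathcal P_\ell$ per group.

| $\alpha$ | $\rho^2$ | Nominal | OLS | Separate | Pooled (genv) | Calibrated |
|---|---|---|---|---|---|---|
| −0.20 | 0.5 | 1.53 | 3 | 2.45 | 1.91 | 1.76 |
| −0.45 | 0.5 | 1.36 | 3 | 2.02 | 3.91 | 1.92 |
| −0.49 | 0.5 | 1.34 | 3 | 2.00 | 13.92 | 1.98 |
| 0 | 0.9 | 1.67 | 3 | 3.00 | 3.67 | 2.47 |

Down the first three rows the nominal cost falls, while the actual cost of pooling grows sevenfold. The last row shows that pooling can lose to OLS even with uncorrelated predictors.

## 5 Conclusion

Within-group standardization reverses the efficiency ordering of groupwise and separate envelopes at some parameter values, by an unbounded factor. The cause is the restriction of all groups to one subspace in separately estimated coordinates. The correction (3.4) restores the ordering, and for rigid envelopes the remaining worst-case loss is $(p-1)\rho^2$ parameters per additional group.

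Our results are first order, for Gaussian data with fixed dimensions and known $q$. The dominance in Theorem 4 needs only (A), whereas we proved full efficiency and the upper bound of Theorem 5(b) only for rigid envelopes. The sharp cost for non-rigid envelopes, where the correlation matrices can differ, remains open.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

**Proposition 1.** The matrix $R_\ell-R_k=\Phi(\Delta_\ell-\Delta_k)\Phi^\top$ has zero diagonal, which gives the first claim. Rigidity says that the matrices $xx^\top$ span the symmetric $q\times q$ matrices as $x$ runs over the rows of any basis matrix of $\mathcal E$. This is automatic for $q=1$. For $p\ge q(q+1)/2$ it holds when the rows include the coordinate vectors and their pairwise sums. Hence it fails only on a proper algebraic set. ∎

**Theorem 1.** At the population moments, (2.2) equals the profiled Gaussian discrepancy up to a constant. Its minimizers are therefore the $q$-dimensional subspaces supporting (3.1), and by (A) the only one is $\mathcal E$. Continuity and compactness of the Grassmannian give consistency of the subspace, and hence of the other estimates.

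Near the truth, use the frame $(\Phi,\Phi_0)\exp\begin{pmatrix}0&-G^\top\\G&0\end{pmatrix}$ and the coordinates $(G,\eta_\ell,\Delta_\ell,\Delta_0)$. The derivative of this parametrization of (2.1) is (3.3).

This derivative is injective. If (3.3) vanishes, then $b_\ell,A_\ell,A_0$ vanish, and $G\eta_\ell=0$ and $G\Delta_\ell=\Delta_0G$ for all $\ell$. So $\Phi\ker G$ supports (3.1), and $G=0$ by (A). The same argument shows that $\mathcal M$ is positive definite, because
$$\operatorname{tr}\{G^\top\mathcal M_\ell(G)\}=\|\Delta_0^{1/2}G\eta_\ell\Sigma_\ell^{-1/2}\|^2+\|\Delta_0^{-1/2}(G\Delta_\ell-\Delta_0G)\Delta_\ell^{-1/2}\|^2.$$

The discrepancy is smooth. Its second-order term is (3.2) plus a separate term in the error covariances. Apply the implicit function theorem to the likelihood equations, as in Shapiro (1986). The fit is then locally a smooth function of the input moments, and its derivative is the $J$-orthogonal projection onto $\mathcal H$. The input is $g(\hat\theta)$, and
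$$\dot g(\theta)u=(B_\ell+T_\ell\Phi\eta_\ell,\ \ \Xi_\ell-T_\ell R_\ell-R_\ell T_\ell)_\ell.\tag{A.1}$$

The norm (3.2) splits over the blocks defined by $(\Phi,\Phi_0)$. The projection of (A.1) therefore has $b_\ell=\Phi^\top(B_\ell+T_\ell\Phi\eta_\ell)$. Writing $G_\ell=G-\tau_\ell$, its $G$ minimizes
$$\sum_\ell f_\ell\Big\{\|\Delta_0^{1/2}(\Phi_0^\top B_\ell-G_\ell\eta_\ell)\Sigma_\ell^{-1/2}\|^2+\|\Delta_0^{-1/2}(W_\ell-G_\ell\Delta_\ell+\Delta_0G_\ell)\Delta_\ell^{-1/2}\|^2\Big\}.$$
The normal equation is $\sum_\ell f_\ell\mathcal M_\ell(G-\tau_\ell)=\sum_\ell f_\ell\psi_\ell$. Multiplying the fit by $\hat D_\ell^{-1}$ subtracts $T_\ell\Phi\eta_\ell$ from its limit, which gives $Z_{\ell,\rm genv}$. The one-group case gives $Z_{\ell,\rm sep}$.

With the true scales, the terms in $T_\ell$ are absent. The last display is then a least squares problem with standard normal errors, so $G$ has covariance $\mathcal M^{-1}$. ∎

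## B Proof of Theorem 2

Let $K=\Delta^{1/2}\eta\Sigma^{-1/2}$, whose operator norm is $\sqrt s$, and let $N=\Delta/\lambda-I_q$. With $v_0=\Phi_0^\top v$,
$$v_0^\top\mathcal M(G)=\lambda v_0^\top G\Delta^{-1/2}(KK^\top+N^2)\Delta^{-1/2},\qquad v_0^\top\psi=\lambda v^\top B\Sigma^{-1}\eta^\top+v_0^\top W\Delta^{-1}N.$$
In particular $KK^\top+N^2$ is invertible. Define
$$w=(KK^\top+N^2)^{-1}Ky,\quad z=y-K^\top w,\quad a=\lambda^{-1/2}\Phi\Delta^{1/2}Nw,\quad c=v\circ a.$$
Then $Kz=N^2w$ and $\|a\|^2=\|Nw\|^2+w^\top N^3w$. Theorem 1 gives
$$\sqrt\lambda\,v^\top Z_{\rm sep}\Sigma^{-1/2}y=\sqrt\lambda\,v^\top B\Sigma^{-1/2}K^\top w+v^\top\Xi R^{-1}a-2v^\top Ta .$$
Now $B$ is independent of $\Xi$, and $\operatorname{cov}(\Xi_{ij},\Xi_{km})=R_{ik}R_{jm}+R_{im}R_{jk}$. Using $Rv=\lambda v$ and $v^\top a=0$, we obtain
$$\omega=\|K^\top w\|^2+\|Nw\|^2-4\lambda\|c\|^2+2c^\top(R\circ R)c.\tag{B.1}$$
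The first two terms are the nominal variance. The last is $\operatorname{var}(2v^\top Ta)$.

**(a)** We have $\|Nw\|^2=(y-z)^\top z\le\|z\|-\|z\|^2\le1/4$. Hence
$$w^\top N^3w=(Nw)^\top Kz\le\sqrt s\,\{\|z\|^3(1-\|z\|)\}^{1/2}\le\sqrt{27s/256}\le\sqrt s/3.$$
So the linear map $y\mapsto a$ has range in $\mathcal E$ and squared operator norm at most $1/4+\sqrt s/3$. Summing over orthonormal bases,
$$\sum_{v,y}\operatorname{var}(2v^\top Ta)\le\Big(\frac14+\frac{\sqrt s}3\Big)\mathrm E\|2T\Phi\|^2=\Big(\frac14+\frac{\sqrt s}3\Big)2q.$$
The third term of (B.1) is nonpositive, so (a) follows.

**(b)** The entries of $c$ sum to zero, so its positive and negative parts each have mass $\|c\|_1/2$. The entries of $R\circ R$ lie in $[0,1]$. Therefore
$$2c^\top(R\circ R)c\le\|c\|_1^2\le\|a\|^2.$$
Also $1=\|z+K^\top w\|^2=\|z\|^2+2\|Nw\|^2+\|K^\top w\|^2$. When $N$ is invertible, (B.1) now gives
$$\omega\le\|K^\top w\|^2+\|Nw\|^2+\|a\|^2=1-z^\top(I_r-K^\top N^{-1}K)z.\tag{B.2}$$
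Moreover $y=(I_r+K^\top N^{-2}K)z$, so $y\mapsto z$ is a linear bijection.

Compute the inertia of $\begin{pmatrix}N&K\\K^\top&I_r\end{pmatrix}$ from each of its two Schur complements, using
$$N-KK^\top=\Delta^{1/2}\{\lambda^{-1}I_q-(\Delta^{-1}+H)\}\Delta^{1/2}.$$
It follows that $I_r-K^\top N^{-1}K$ has nullity $\#\{j:\gamma_j=\lambda\}$, and that its number of negative eigenvalues is
$$\#\{j:\gamma_j<\lambda\}-\#\{j:\delta_j<\lambda\}=\#\{j:\gamma_j<\lambda<\delta_j\}.$$
Under the hypothesis of (b) it is positive definite, so $\omega<1$.

**(c)** Here the same count provides a unit $y$ for which the right side of (B.2) exceeds $1$. For this $y$ we have $a\ne0$. We construct correlation matrices for which (B.2) approaches equality.

Take $\Delta$ diagonal without loss of generality. Let $m>q$ be a power of two. Let $h_0=\mathbf 1/\sqrt m,h_1,\dots,h_{m-1}$ be the normalized columns of a Hadamard matrix. Put $p=2m$ and $h_j^\pm=(h_j,\pm h_j)/\sqrt2$. Define $R$ by giving these orthonormal vectors the following eigenvalues:

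- $\epsilon\delta_j$ for $h_j^+$, $1\le j\le q$, which form $\Phi$;
- $\epsilon\lambda$ for every other $h_j^\pm$ with $j\ge1$;
- a common value for $h_0^\pm$, chosen so that $\operatorname{tr}R=p$.

All eigenvector entries are $\pm p^{-1/2}$, so $R$ is a positive definite correlation matrix for small $\epsilon$. As $\epsilon\to0$, it tends to the block diagonal matrix with two blocks $\mathbf 1\mathbf 1^\top$.

The quantities $K,N,w,a$ do not depend on $\epsilon$. Write $a=\|a\|(x,x)/\sqrt2$ with $x\perp\mathbf 1$, and take $v=(x,-x)/\sqrt2$, which has eigenvalue $\epsilon\lambda$. In (B.1) the third term tends to $0$ and the fourth to $\|a\|^2$. Thus $\omega>1$ for small $\epsilon$. ∎

## C Proof of Theorem 3

The $\tau_\ell$ are independent and centered. Since $\operatorname{var}(\operatorname{dg}T_\ell)=(R_\ell\circ R_\ell)/(2f_\ell)$, we have $f_\ell\mathrm E(\tau_\ell^\top\Delta_0\tau_\ell)=\Omega_\ell$.

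**(a)** With probability tending to one,
$$\hat D_\ell\hat\beta_\ell^\top=(\Phi+n^{-1/2}\Phi_0G_n)\hat\eta_\ell,$$
where $G_n=O_p(1)$ and $\hat\eta_\ell\to\eta_\ell$ in probability. Along a subsequence, $G_n$ and all the normalized errors converge jointly. In the limit, $\Phi_0^\top Z_\ell=(G-\tau_\ell)\eta_\ell$ for one random matrix $G$. Hence
$$\sum_\ell\mathcal P_\ell\ge\mathrm E\min_G\sum_\ell f_\ell\|\Delta_0^{1/2}(G-\tau_\ell)H_\ell^{1/2}\|^2.$$
Put $U=\sum_\ell f_\ell\tau_\ell H_\ell$. The minimum is attained at $U\bar H^\dagger$ and equals
$$\sum_\ell f_\ell\operatorname{tr}(\tau_\ell^\top\Delta_0\tau_\ell H_\ell)-\operatorname{tr}(U^\top\Delta_0U\bar H^\dagger).$$
Since $\mathrm E(U^\top\Delta_0U)=\sum_\ell f_\ell H_\ell\Omega_\ell H_\ell$, taking expectations proves (a).

**(b)** For balanced groups $\mathcal M_k=\mathcal M$. Put $G_k'=\mathcal M^{-1}(\psi_k)$ and $\bar\tau=\sum_kf_k\tau_k$. Theorem 1 gives
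$$G-\tau_\ell=\sum_kf_kG_k'+(\bar\tau-\tau_\ell).$$
The pairs $\sqrt{f_k}(G_k',\tau_k)$ are independent, identically distributed and centered Gaussian, so the two summands are independent. The first has the law of $\sqrt{f_\ell}G_\ell'$ and contributes $f_\ell(\mathcal P_{\ell,\rm sep}-qr)$ to the cost. The second has the law of $\sqrt{1-f_\ell}\,\tau_\ell$ and contributes $(1-f_\ell)\kappa$. The term $\Phi\Phi^\top B_\ell$ contributes $qr$. ∎

## D Proof of Theorem 4

**Limit distribution.** By Appendix A, $\hat h$ and $g(\theta)$ lie on one smooth manifold, with coordinates $O_p(n^{-1/2})$ apart. Thus $\hat Q\{g(\theta)-\hat h\}=O_p(n^{-1})$, and
$$\hat Q\{g(\hat\theta)-\hat h\}=\hat\Gamma(\hat\theta-\theta)+O_p(n^{-1}).$$
Let $\hat U=\hat\Gamma\hat J^{-1/2}$. It equals its limit $U$ up to $O_p(n^{-1/2})$, and $\ker U=J^{1/2}\mathcal T$. The operator norm of $\hat U^\top(\hat U\hat U^\top+n^{-1/2}I)^{-1}$ is at most $n^{1/4}/2$, so the remainder contributes $O_p(n^{-3/4})$ to (3.4).

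The leading $\operatorname{rank}(U)$ singular values $\sigma$ of $\hat U$ have positive limits, and the rest are $O_p(n^{-1/2})$. So $\sigma^2/(\sigma^2+n^{-1/2})$ tends to $1$ for the former and to $0$ for the latter. Therefore $\hat U^\top(\hat U\hat U^\top+n^{-1/2}I)^{-1}\hat U$ converges to the projection onto $(\ker U)^\perp$. This gives
$$\tilde\theta-\theta=\Pi(\hat\theta-\theta)+o_p(n^{-1/2}).\tag{D.1}$$

**Dominance.** The limit of each competitor is a linear function $Z_\ell(u)$, and $Z_\ell(u)=B_\ell$ whenever $u\in\mathcal T$. For OLS this is immediate. For genv, the projection onto $\mathcal H$ fixes (A.1), and transforming back returns $B_\ell$. For fits to a subset of groups, the restriction of $u\in\mathcal T$ lies in the corresponding space for that subset, so the same reasoning or (D.1) applies. Thus
$$Z_\ell(u)=Z_{\ell,\rm cal}+Z_\ell(u-\Pi u).$$
The summands are independent, which proves all the inequalities.

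**The space $\mathcal T$ under rigidity.** Let $u\in\mathcal T$. The second components of (A.1) have zero diagonal and differ between groups by $\Phi(A_\ell-A_k)\Phi^\top$. By rigidity they coincide. Use bars for $f$-weighted means, and put $e_\ell=\operatorname{dg}(T_\ell-\bar T)$ and $G'=G-\bar\tau$. Comparing (A.1) with (3.3), and renaming $b_\ell$, gives
$$\begin{aligned}B_\ell&=\Phi b_\ell+\Phi_0\{G'-\Phi_0^\top\operatorname{diag}(e_\ell)\Phi\}\eta_\ell,&\qquad \textstyle\sum_\ell f_\ell e_\ell&=0,\\ \Xi_\ell&=\bar\Xi+\operatorname{diag}(e_\ell)R+R\operatorname{diag}(e_\ell),&\bar W&=G'\Delta-\Delta_0G'.\end{aligned}\tag{D.2}$$
Here $\bar W=\Phi_0^\top\bar\Xi\Phi-2\bar\tau\Delta$ is a linear function of $\bar\Xi$. Conversely, substitution into (A.1) shows that every $u$ of the form (D.2) lies in $\mathcal T$.

**Efficiency.** Rigidity is an open condition. Near $\theta$, model (3.1) therefore has free $D_\ell,\eta_\ell$ and a common matrix $R(G,\Delta,\Delta_0)$ subject to $\operatorname{dg}R=\mathbf 1$.

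This constraint has a surjective derivative. Indeed, suppose a diagonal matrix $\Lambda$ is orthogonal to all variations of $R$ in (3.3). Then
$$\Phi^\top\Lambda\Phi=0,\qquad\Phi_0^\top\Lambda\Phi_0=0,\qquad(\Phi_0^\top\Lambda\Phi)\Delta=\Delta_0(\Phi_0^\top\Lambda\Phi).$$
So $\Lambda$ commutes with $R$. Connectedness makes $\Lambda$ a multiple of the identity, and then $\Lambda=0$.

The model is thus locally a smooth parametric family. Its tangent vectors are those $u\in\mathcal T$ for which the second components of (A.1) coincide, and we showed that this is all of $\mathcal T$. The means and error covariances are orthogonal to $\theta$ in the information. So (D.1) is the efficient expansion, and $\tilde\theta$ is best regular (van der Vaart, 1998, Theorem 8.8 and Lemma 8.14). ∎

## E Proof of Theorem 5

For $T=\operatorname{diag}(t)$, direct expansion gives
$$\|\Delta_0^{1/2}\Phi_0^\top T\Phi H_\ell^{1/2}\|^2=t^\top C_\ell t,\qquad\tfrac12\|R_\ell^{-1/2}(TR_\ell+R_\ell T)R_\ell^{-1/2}\|^2=t^\top F_\ell t.\tag{E.1}$$

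**(a)** Consider the submodel in which only $D_\ell$ and $\eta_\ell$ vary. Its tangent vectors are
$$B_\ell=\Phi b-\Phi_0\Phi_0^\top T\Phi\eta_\ell,\qquad\Xi_\ell=TR_\ell+R_\ell T,$$
with squared norm $f_\ell\{\|\Delta_\ell^{1/2}b\Sigma_\ell^{-1/2}\|^2+t^\top(C_\ell+F_\ell)t\}$. A standard normal vector on this space has cost $qr+\kappa_\ell^*$. The lower bound follows from the convolution theorem for regular estimators. It holds for cal because this space lies in $\mathcal T$.

Next, $R_0\preceq R_\ell$ and $\Phi H_\ell\Phi^\top\preceq s_\ell R_\ell^{-1}$. The Schur product theorem gives
$$C_\ell\preceq s_\ell\,R_\ell\circ R_\ell^{-1}\preceq s_\ell F_\ell.\tag{E.2}$$
So the eigenvalues of $C_\ell(C_\ell+F_\ell)^{-1}$ are at most $\rho_\ell^2$. By (E.1), $C_\ell\mathbf 1=0$ and $\operatorname{rank}C_\ell\le(p-q)r$. This proves the first two bounds.

For the third, we use Fiedler's inequality $t^\top(R_\ell\circ R_\ell^{-1})t=\|R_\ell^{1/2}TR_\ell^{-1/2}\|^2\ge\operatorname{tr}T^2$. It gives $F_\ell\succeq2I$. The diagonal entries of $R_0$ are at most one, so $\kappa_\ell^*\le\frac12\operatorname{tr}C_\ell\le\frac12\operatorname{tr}H_\ell$.

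**(b)** In (D.2), let $x_1=(G',\bar\Xi)$ and $x_2=(e_\ell)_\ell$, each ranging over the linear space defined by its constraint. The $b_\ell$ enter (3.2) separately and cost $qr$ per group. The rest of (3.2) is the quadratic form $\mathcal I=\mathcal S+\mathcal Q_1+\mathcal Q_2$, where
$$\mathcal S=\sum_\ell f_\ell\big\|\Delta_0^{1/2}\{G'-\Phi_0^\top\operatorname{diag}(e_\ell)\Phi\}H_\ell^{1/2}\big\|^2,$$
$$\mathcal Q_1=\tfrac12\|R^{-1/2}\bar\Xi R^{-1/2}\|^2,\qquad\mathcal Q_2=\sum_\ell f_\ell e_\ell^\top Fe_\ell.$$
By (A), $\mathcal I$ is positive definite. Identify these forms with matrices partitioned according to $(x_1,x_2)$. The coordinates of $\Pi u$ have covariance $\mathcal I^{-1}$, and $(\mathcal I^{-1})_{ii}\succeq(\mathcal I_{ii})^{-1}$. Hence
$$\sum_\ell\mathcal P_{\ell,\rm cal}-Lqr=\operatorname{tr}(\mathcal I^{-1}\mathcal S)=\sum_{i=1}^2\big[\dim x_i-\operatorname{tr}\{(\mathcal I^{-1})_{ii}\mathcal Q_i\}\big]\le\sum_{i=1}^2\operatorname{tr}\{(\mathcal I_{ii})^{-1}\mathcal S_{ii}\}.$$

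To bound the term $i=1$, consider an auxiliary one-group model with correlation matrix $R$, with $Lr$ responses and identity error covariance, and with coordinates
$$\bar\eta=(\sqrt{f_1}\,\eta_1\Sigma_1^{-1/2},\dots,\sqrt{f_L}\,\eta_L\Sigma_L^{-1/2}).$$
It satisfies (A). Since $\bar\eta\bar\eta^\top=\bar H$, its information operator is $\mathcal M$ and its signal parameter is at most $s$. Its nominal cost is $Lqr+\mathrm E\operatorname{tr}(G^\top\Delta_0G\bar H)$, where $G$ has covariance $\mathcal M^{-1}$. This equals $\sum_\ell\mathcal P_{\ell,\rm nom}$. By (D.2) for one group, its calibrated cost is $Lqr$ plus the term $i=1$. Theorems 4 and 2(a) now give
$$Lqr+\operatorname{tr}\{(\mathcal I_{11})^{-1}\mathcal S_{11}\}\le\sum_\ell\mathcal P_{\ell,\rm nom}+q\big(\tfrac12+\tfrac23\sqrt s\big).$$

For $i=2$, we have $\mathcal S_{22}=\sum_\ell f_\ell e_\ell^\top C_\ell e_\ell$ on a space of dimension $(L-1)p$. It vanishes on the $(L-1)$-dimensional subspace where every $e_\ell$ is a multiple of $\mathbf 1$. By (E.2), $\mathcal S_{22}\preceq\rho^2\mathcal I_{22}$. So this term is at most $(L-1)(p-1)\rho^2$.

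The same term is the trace of a nonnegative form over a subspace, relative to the inner product $\sum_\ell f_\ell e_\ell^\top(C_\ell+F)e_\ell$. Removing the constraint $\sum_\ell f_\ell e_\ell=0$ can only increase it, and gives $\sum_\ell\kappa_\ell^*$.

**(c)** If $H_\ell=H$, the constraint $\sum_\ell f_\ell e_\ell=0$ makes $\mathcal S_{12}=0$. Then $x_1$ and $x_2$ are independent. The first has its one-group law, and $e_\ell$ has covariance $(f_\ell^{-1}-1)(C+F)^{-1}$. Thus
$$\mathcal P_{\ell,\rm cal}=qr+f_\ell(\mathcal P^{(1)}_{\rm cal}-qr)+(1-f_\ell)\kappa^*.\qquad∎$$

## F Proof of Corollary 1

The material eigenvalue is $\delta=1+(p-1)\alpha$, and the immaterial one is $\lambda=1-\alpha$. Also $H=s/\delta$ and $N=\delta/\lambda-1$. On $\mathbf 1^\perp$, the matrices $R\circ R$, $C$ and $F$ act as the scalars
$$1-\alpha^2,\qquad c_0=\frac{s\lambda}{p\delta},\qquad d_0=1+\frac{\lambda}{p\delta}+\frac{p-\lambda}{p\lambda},$$
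respectively, and $C\mathbf 1=0$. Since $\kappa=\frac12\operatorname{tr}\{C(R\circ R)\}$,
$$\kappa=\tfrac12(p-1)(1-\alpha^2)c_0,\qquad\kappa^*=(p-1)\frac{c_0}{c_0+d_0}.$$

In (B.1) we have $c=\pm\|a\|v/\sqrt p$, so $\omega=w^2(s+\nu N^2)$ with $\nu=1-2\lambda\delta/p$. Together with $\mathcal M=(\lambda/\delta)(s+N^2)$, this gives
$$\mathcal P_{\ell,\rm sep}=r+(p-1)\frac{s(s+\nu N^2)}{(s+N^2)^2},\qquad\mathcal P_{\ell,\rm nom}=r+f_\ell(p-1)\frac{s}{s+N^2}.$$
For Table 1 we also need the one-group calibrated cost. The same computation shows that $W$ has covariance $\nu\lambda\delta I$ when $L=1$. In (D.2), $G'$ therefore has precision $(\lambda/\delta)(s+N^2/\nu)$, and
$$\mathcal P^{(1)}_{\rm cal}=r+(p-1)\frac{s}{s+N^2/\nu}.$$

Now let $\alpha\downarrow-1/(p-1)$. Then $\delta\to0$, $N^2\to1$, $\nu\to1$, $c_0\to\infty$ and $c_0/d_0\to s$. Because $p\ge3$, the factor $1-\alpha^2$ has a positive limit. Hence $\kappa\to\infty$ and $\kappa^*\to(p-1)\rho^2$.

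The limits for sep and nom follow from their formulas, and the limit for genv follows from Theorem 3(b). Finally, Theorems 4 and 5(a) give $r+\kappa^*\le\mathcal P_{\ell,\rm cal}\le\mathcal P_{\ell,\rm sep}$, and both ends tend to $r+(p-1)\rho^2$. ∎
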